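\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\hX}{\hat{X}}
\newcommand{\hV}{\hat{V}}
\newcommand{\hS}{\hat{S}}
\newcommand{\hC}{\hat{C}}
\newcommand{\hZ}{\hat{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}{n_{\min}}
\newcommand{\ti}{_{2\to\infty}}

\begin{document}
\title{An elementary proof of perfect clustering\\ via adjacency spectral embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyzinski, Sussman, Tang, Athreya and Priebe showed that mean square error
clustering of the adjacency spectral embedding recovers a well-separated
stochastic blockmodel without error. We derive their theorem, with its explicit
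constants, from the scalar Bernstein inequality and the Courant--Fischer
formula. No matrix concentration inequality or eigenvector perturbation theorem
is used. The argument dispenses with two of the three hypotheses, weakens the
third, and extends to the degree-corrected model.
\end{abstract}

\section{Introduction}

A standard way to find communities in a network is to turn its vertices into
points, using the leading eigenvectors of the adjacency matrix, and then to
cluster the points. In the stochastic blockmodel \cite{HLL}, procedures of this
kind label most vertices correctly \cite{RCY,STFP}. Lyzinski, Sussman, Tang,
Athreya and Priebe \cite[Theorem 2.6]{LSTAP} gave finite-sample conditions under
which \emph{every} vertex is labeled correctly. Our purpose is to give a simpler
proof of that theorem.

Write $A$ for the adjacency matrix, $P=XX^\top$ for the matrix of edge
probabilities, $E=A-P$ for the noise, and $\hX$ for the embedding. The proof in
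\cite{LSTAP} shows that each row of $\hX$ is near the corresponding row of $X$.
It imports a spectral norm bound for $E$, a Davis--Kahan bound, and two
second-order perturbation estimates, and then treats three error terms in turn.
Later proofs allow repeated eigenvalues by aligning $\hX$ with $X$ through an
orthogonal matrix \cite{HSBM,survey}. The most concise one we know is that of
Cape, Tang and Priebe \cite{CTP}, written for eigenvectors. It combines a bound
on $\|E\|_2$, the Davis--Kahan theorem, an approximate commutation relation, and
a series expansion whose terms are controlled by estimates for powers of $E$.
Leave-one-out arguments \cite{AFWZ,Lei} reach much sparser graphs, and they too
rest on spectral norm and eigenspace bounds. For symmetric blockmodels,
Mukherjee and Zhang \cite{MuZ} and Mao and Zhang \cite{MaZ} avoid the
Davis--Kahan theorem. They use a bound on $\|E\|_2$ together with an entrywise
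analysis of matrix polynomials of logarithmic degree.

Three observations let us do without all of these tools.
\begin{itemize}
\item For clustering, it is enough that $\hX$ be close to $XM$ for some
well-conditioned matrix $M$. The eigenvalue equation supplies such an $M$.
\item A second use of that equation bounds both $\hX-XM$ and $M^\top M-I$ in
terms of the rows of $EA$. The entries of $EA$ are essentially centered counts
of common neighbors, so a scalar inequality controls them.
\item The separation hypothesis of \cite{LSTAP} forces the largest expected
degree to exceed $\sqrt{n\log n}$. At that density we can afford to bound every
spectral norm of a noise term by a Frobenius norm.
\end{itemize}

The closest precedent for the algebra is in the literature on factor models.
There, principal components are compared with a data-dependent linear image of
the true factors, which is read off from the eigenvalue equation; see Bai and Ng
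\cite{BN}, who trace the device to Stock and Watson and who also work with
Frobenius norms. Studying the rows of $E$ times a power of $A$ is the idea of
\cite{MuZ,MaZ}; here the first power suffices. The final clustering step is
adapted from \cite{LSTAP}. What we add is a way of combining these ideas in
which the whole theorem comes down to two identities and one scalar tail bound.

\section{Setting and main theorem}

We recall the model and the procedure of \cite{LSTAP}, and then state the key
lemma and the theorem. Throughout, $n\ge2$, and $B_i^\top$ is the $i$th row of a
matrix $B$.

\subsection{Random dot product graphs and the adjacency spectral embedding}

\begin{definition}[RDPG]
Let $X\in\R^{n\times d}$ have rank $d$, and suppose that the entries of
$P=XX^\top$ lie in $[0,1]$. We write $A\sim\mathrm{RDPG}(X)$ if $A$ is symmetric
with zero diagonal and its entries $A_{ij}$, $i<j$, are independent
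$\mathrm{Bernoulli}(P_{ij})$ variables.
\end{definition}

\begin{definition}[Adjacency spectral embedding]
Let $\hS$ be the diagonal matrix of the $d$ algebraically largest eigenvalues of
$A$, and let $\hV\in\R^{n\times d}$ satisfy $A\hV=\hV\hS$ and $\hV^\top\hV=I$.
The embedding is $\hX=\hV\hS^{1/2}$.
\end{definition}

Any choice of $\hV$ is allowed. We will prove that $\hS$ is positive definite on
the event of interest.

\subsection{Clustering}

\begin{definition}[SBM]
An RDPG is a stochastic blockmodel with $K$ blocks if $X$ has exactly $K$
distinct rows. The blocks are the classes of vertices with equal rows,
$\tau(i)\in[K]$ is the block of vertex $i$, and $\nm$ is the size of the smallest
block.
\end{definition}

\begin{definition}[MSE clustering]
Given $\hZ\in\R^{n\times d}$, let $\hC$ minimize $\|C-\hZ\|_F$ over matrices $C$
with $K$ distinct rows. The partition of $[n]$ according to the rows of $\hC$ is
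a mean square error (MSE) clustering of $\hZ$. It is \emph{perfect} if it is the
partition into blocks, that is, if its labels agree with $\tau$ after a
permutation of $[K]$.
\end{definition}

Since there is nothing to prove for one block, we take $K\ge2$.

\subsection{Main theorems}

Let $\|B\|\ti=\max_i\|B_i\|_2$. If $B$ has $n$ rows, then
\begin{equation}\label{eq:norms}
\|BC\|\ti\le\|B\|\ti\|C\|_2,\qquad
\|B\|_2\le\|B\|_F\le\sqrt n\,\|B\|\ti .
\end{equation}
Fix $\eta\in(0,1/2)$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the non-zero
eigenvalues of $P$, with $\lambda_{d+1}=0$. We use the following quantities:
\begin{itemize}
\item $L=\log(n/\eta)$, which exceeds $1$;
\item $\lambda=\lambda_d$ and
$\gamma n=\min_{i\le d}(\lambda_i-\lambda_{i+1})$;
\item $D=\max_i\sum_jP_{ij}$, so that $\gamma n\le\lambda\le D\le n$;
\item $\Delta$, the maximum row sum as in \cite{LSTAP}. It may be taken with the
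diagonal, so that $\Delta=D$, or without it, in which case $\Delta\ge1$ is
understood (see the remark below). Either way, $D\le2\Delta$.
\end{itemize}

The key lemma requires no block structure.

\begin{lemma}\label{lem:key}
Let $A\sim\mathrm{RDPG}(X)$ with $\lambda^2\ge40D\sqrt{nL}$. With probability at
least $1-4\eta^2$, the matrix $\hS$ is positive definite and the $d\times d$
matrix $M=X^\top\hV\hS^{-1/2}$ satisfies
\[
\|\hX-XM\|\ti\le\frac{7D\sqrt L}{\lambda^{3/2}},\qquad
\|M^\top M-I\|_2\le\frac16 .
\]
In particular, the singular values of $M$ then lie in $[0.9,1.1]$.
\end{lemma}

The first assertion below is Theorem 2.6 of \cite{LSTAP}. The second is the
stronger form that our proof gives.

\begin{theorem}[SBM]\label{t:main}
Let $A\sim\mathrm{RDPG}(X)$ be an SBM with $K$ blocks, and let $\delta$ be the
least distance between distinct rows of $X$. Suppose that
\begin{itemize}
\item[\bf(A0)] $\lambda_1,\dots,\lambda_d$ are distinct;
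\item[\bf(A1)] $\delta>6\beta\sqrt{n/\nm}$, where
$\beta=85d\Delta^3L/(\gamma n)^{7/2}$;
\item[\bf(A2)] $\gamma n>4\sqrt{\Delta L}$.
\end{itemize}
Then, with probability at least $1-2\eta$, every MSE clustering of $\hX$ is
perfect.

More generally, this conclusion holds with probability at least $1-4\eta^2$
under the single hypothesis
\begin{equation}\label{eq:sep}
\delta>6\beta_0\sqrt{n/\nm},\qquad\text{where }
\beta_0=\frac{10D^{3/2}\sqrt L}{\lambda^2}.
\end{equation}
\end{theorem}

\begin{remark}
The formula for $\Delta$ in \cite{LSTAP} omits the diagonal, while the examples
there include it. That paper also takes $\Delta>\gamma n$ for granted, which
with (A2) gives $\Delta>16L>1$. Our convention therefore covers both usages.
If the diagonal is omitted, some such convention is necessary. Take
$X=(1,t,t)^\top$ and $\eta=t^2$, so that $\Delta=2t$ and (A0)--(A2) hold for
small $t>0$. With probability $2t(1-t)(1-t^2)>2\eta$ the graph is a single edge
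at vertex $1$, and the two ends of this edge are wrongly clustered together.
\end{remark}

\begin{example}[Equal blocks]
Take $K$ blocks of equal size, with edge probability $p$ within blocks and
$q\in(0,p)$ between them. Then $\delta^2=2(p-q)$, $\lambda=n(p-q)/K$ and
$D\le np$. If $K$ and $q/p$ are fixed, \eqref{eq:sep} holds once $np$ exceeds a
constant multiple of $\sqrt{nL}$. By comparison, (A1) needs $np$ to be of order
at least $\sqrt n\,L$ when $K=2$, and (A0) fails when $K\ge3$.
\end{example}

\section{Proof of Theorem~\ref{t:main}}

The only probabilistic result we cite is Bernstein's inequality
\cite[Theorem 2.10]{BLM}.

\begin{proposition}\label{prop:bern}
Let $\xi_1,\dots,\xi_N$ be independent mean zero random variables in $[-1,1]$
whose variances sum to at most $v$. For every $t>0$,
\[
\mathbb P\Bigl(\bigl|\textstyle\sum_k\xi_k\bigr|>\sqrt{2vt}+t/3\Bigr)\le2e^{-t}.
\]
\end{proposition}

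Recall that $E=A-P$, and put $\rho=5D\sqrt L$.

\begin{lemma}\label{lem:rows}
If $8nL\le D^2$, then with probability at least $1-4\eta^2$,
\[
\|EP\|\ti\le\rho\quad\text{and}\quad\|EA\|\ti\le\rho .
\]
\end{lemma}

\begin{proof}
Fix a vertex $i$ and a vector $w\in[0,1]^n$. In
\[
(Ew)_i=\sum_{k\ne i}(A_{ik}-P_{ik})w_k-P_{ii}w_i ,
\]
the sum has variance at most $(Pw)_i$, and $0\le P_{ii}w_i\le1\le L$. By
Proposition~\ref{prop:bern} with $t=2L$,
\begin{equation}\label{eq:scalar}
|(Ew)_i|\le2\sqrt{L\,(Pw)_i}+2L
\end{equation}
except with probability $2\eta^2/n^2$. The same is true when $w$ is the $j$th
column of $A$ and $j\ne i$. Indeed, the term $k=j$ then vanishes because
$A_{jj}=0$, and the variables $A_{ik}$ with $k\ne i,j$ are independent of $w$,
so we may condition on $w$.

For each $i$, apply \eqref{eq:scalar} to the all-ones vector, the $n$ columns of
$P$, and the $n-1$ columns of $A$ other than the $i$th. These $2n^2$
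inequalities hold together with probability at least $1-4\eta^2$. Assume that
they do.

Since $L\le D^2/(8n)\le D/8$, the all-ones vector shows that every degree is at
most $D+2\sqrt{LD}+2L\le2D$. So for $Q=P$ or $Q=A$, the row sums of $Q$ are at
most $2D$ and those of $PQ$ are at most $2D^2$. Squaring \eqref{eq:scalar} gives
$(EQ)_{ij}^2\le8L(PQ)_{ij}+8L^2$ for all entries except the $(EA)_{ii}$, and
$|(EA)_{ii}|$ is at most the degree of $i$. Hence
\[
\sum_j(EQ)_{ij}^2\le16LD^2+8nL^2+4D^2\le21LD^2\le\rho^2.\qedhere
\]
\end{proof}

The rest of the argument is deterministic.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The hypothesis says that $\sqrt n\,\rho\le\lambda^2/8$. As $\lambda\le D$, it
also gives $1600\,nL\le D^2$, so we may work on the event of
Lemma~\ref{lem:rows}.

A unit vector $x$ in the column space of $P$ can be written as $x=Py$ with
$\|y\|_2\le1/\lambda$. By \eqref{eq:norms},
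\[
x^\top Ax=x^\top Px+x^\top EPy\ge\lambda-\sqrt n\,\rho/\lambda\ge7\lambda/8 .
\]
This space has dimension $d$, so by the Courant--Fischer formula the $d$th
largest eigenvalue $\hat\lambda$ of $A$ is at least $7\lambda/8$. In particular,
$\hS$ is positive definite.

Let $T=\hV\hS^{-1/2}$, so that $M=X^\top T$. The eigenvalue equation gives
$\hX=AT$ and $I=T^\top AT$, whereas $XM=PT$ and $M^\top M=T^\top PT$.
Subtracting,
\begin{equation}\label{eq:identities}
\hX-XM=ET,\qquad I-M^\top M=T^\top ET .
\end{equation}
It also gives $ET=(EA)\hV\hS^{-3/2}$. Therefore, by \eqref{eq:norms},
\[
\|ET\|\ti\le\frac{\rho}{\hat\lambda^{3/2}}\le\frac{7D\sqrt L}{\lambda^{3/2}},
\qquad
\|T^\top ET\|_2\le\frac1{\hat\lambda^{1/2}}\cdot
\frac{\sqrt n\,\rho}{\hat\lambda^{3/2}}\le\frac8{49}<\frac16 .\qedhere
\]
\end{proof}

The next lemma is the centroid argument of \cite{LSTAP}, with the assignment of
each point to its nearest centroid made explicit. A similar statement appears in
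\cite[Lemma 1]{AQ}.

\begin{lemma}\label{lem:mse}
Let $\hZ\in\R^{n\times d}$ satisfy $\|\hZ_i-z_{\tau(i)}\|_2\le\varepsilon$ for
all $i$, where the points $z_1,\dots,z_K$ are more than
$6\varepsilon\sqrt{n/\nm}$ apart. Then every MSE clustering of $\hZ$ is perfect.
\end{lemma}

\begin{proof}
Let $r=\varepsilon\sqrt{n/\nm}\ge\varepsilon$. Comparing a minimizer $\hC$ with
the matrix whose rows are $z_{\tau(i)}$, we get
$\|\hC-\hZ\|_F^2\le n\varepsilon^2=\nm r^2$. So each block $k$ contains a vertex
$j$ with $\|\hC_j-\hZ_j\|_2\le r$, and $\mu_k=\hC_j$ is within $2r$ of $z_k$. By
the triangle inequality,
\[
\|\hZ_i-\mu_{\tau(i)}\|_2\le3r<\|\hZ_i-\mu_l\|_2
\qquad\text{for all $i$ and all $l\ne\tau(i)$.}
\]
Thus $\mu_1,\dots,\mu_K$ are distinct, and every row of $\hC$ is one of them. If
$\hC_i\ne\mu_{\tau(i)}$ for some $i$, the matrix with rows $\mu_{\tau(i)}$ would
be strictly closer to $\hZ$ than $\hC$ is. Hence $\hC_i=\mu_{\tau(i)}$ for
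all~$i$.
\end{proof}

The same proof applies to minimizers over matrices with at most $K$ distinct
rows. These always exist, so an MSE clustering exists in the setting of the
lemma.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $\Delta\ge D/2$, $\gamma n\le\lambda\le D$ and $d,L\ge1$,
\begin{equation}\label{eq:beta}
\beta\ge\frac{85}{8}\cdot\frac{D^3\sqrt L}{\lambda^{7/2}}\ge\beta_0 .
\end{equation}
So (A1) implies \eqref{eq:sep}. As $4\eta^2<2\eta$, it suffices to prove the
second assertion.

Row $i$ of $P$ has at least $\nm$ entries equal to $\|X_i\|_2^2$, whence
$\|X_i\|_2^2\le D/\nm$. Because $X_i^\top X_j\ge0$, it follows that
$\delta\le\sqrt{2D/\nm}$. Combined with \eqref{eq:sep}, this yields
$6\beta_0\sqrt n<\sqrt{2D}$, that is,
\begin{equation}\label{eq:dense}
\lambda^2>\frac{60}{\sqrt2}\,D\sqrt{nL}>40D\sqrt{nL}.
\end{equation}
Thus Lemma~\ref{lem:key} applies. On its event, each $\hX_i$ is within
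$7D\sqrt L/\lambda^{3/2}\le0.7\beta_0$ of $M^\top X_i$. The points $M^\top X_i$
coincide within a block, and for different blocks their distance is at least
\[
0.9\,\delta>6\,(0.7\beta_0)\sqrt{n/\nm}.
\]
Lemma~\ref{lem:mse} with $\varepsilon=0.7\beta_0$ completes the proof.
\end{proof}

\section{Degree corrected SBM}

A linear map sends rays to rays, so Lemma~\ref{lem:key} also handles the
degree-corrected model of Karrer and Newman \cite{KN}.

\begin{definition}[DCSBM]
An RDPG is a degree-corrected SBM with $K$ blocks if $X_i=c_iy_{\tau(i)}$ for
all $i$, where $\tau$ maps $[n]$ onto $[K]$, the $y_k$ are distinct unit vectors,
and $c_i\in(0,1)$.
\end{definition}

Here one clusters the matrix $\hat Y$ with rows $\hat Y_i=\hX_i/\|\hX_i\|_2$.
Put $c_{\min}=\min_ic_i$ and $\theta=\min_{k\ne l}\|y_k-y_l\|_2$. By
\eqref{eq:beta}, the following result contains \cite[Theorem 4.3]{LSTAP}.

\begin{theorem}[Degree-corrected SBM]
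If $c_{\min}\theta>12\beta_0\sqrt{n/\nm}$, then with probability at least
$1-4\eta^2$ the matrix $\hat Y$ is well defined and every MSE clustering of it
is perfect.
\end{theorem}

\begin{proof}
Summing a row of $P$ over its own block gives $\nm c_{\min}^2\le D$. As
$\theta\le2$, the hypothesis implies $6\beta_0\sqrt n<\sqrt D$, and so
\eqref{eq:dense} holds. We work on the event of Lemma~\ref{lem:key} and set
$z_k=M^\top y_k/\|M^\top y_k\|_2$.

We have $\|\hX_i-M^\top X_i\|_2\le0.7\beta_0<0.9c_{\min}\le\|M^\top X_i\|_2$,
so $\hX_i\ne0$. For non-zero vectors $u$ and $v$, the triangle inequality shows
that $u/\|u\|_2$ and $v/\|v\|_2$ are within $2\|u-v\|_2/\|v\|_2$ of each other.
Hence
\[
\|\hat Y_i-z_{\tau(i)}\|_2\le\varepsilon:=\frac{14\beta_0}{9c_{\min}} .
\]
For $k\ne l$ we can write $z_k-z_l=M^\top(ay_k-by_l)$ with $a,b\ge1/1.1$. Since
$\|ay_k-by_l\|_2^2=(a-b)^2+ab\,\|y_k-y_l\|_2^2$, we obtain
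\[
\|z_k-z_l\|_2\ge\frac9{11}\,\theta
>\frac{108}{11}\,\frac{\beta_0}{c_{\min}}\sqrt{n/\nm}
>6\varepsilon\sqrt{n/\nm}.
\]
Now apply Lemma~\ref{lem:mse}.
\end{proof}

\section{Discussion}

The usual obstacle to a row-wise bound is the dependence between $E$ and $\hV$
in the product $E\hV$. Applying the Cauchy--Schwarz inequality directly ignores
this dependence, but it bounds the rows only by about $\sqrt D$. Applying it to
$(EA)\hV\hS^{-1}$, which is the same matrix, bounds them by about
$D\sqrt L/\lambda$. This is of order $\sqrt L$ when $\lambda$ and $D$ are
comparable. By \eqref{eq:identities}, that one estimate controls both the spread
of each embedded block and the distances between blocks. The eigenvectors of $P$
never need to be compared with those of $A$.

The method requires $D$ to be of order at least $\sqrt{nL}$. By
\eqref{eq:dense}, this costs nothing in the two perfect clustering theorems. We
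do not, however, reprove Lemma 2.5 of \cite{LSTAP}, which compares $\hX$ with
$X$ itself and is stated for sparser graphs as well, nor the universal
consistency theorem deduced from it there. For perfect clustering at logarithmic
degrees, we refer to the finer analyses in \cite{AFWZ,Lei}.

\end{document}
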